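# The Brownian Dividend Threshold Is Single-Peaked in Entropic Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal dividend threshold responds to ambiguity when the surplus is a Brownian motion with drift $m>0$ and volatility $\sigma$, and changes of drift are penalized by discounted relative entropy. The running reward may be any non-decreasing function that vanishes at zero and has Lipschitz constant below the discount rate $\varrho$. We prove that the threshold increases strictly up to a unique, possibly zero, level of ambiguity, and then decreases strictly until it vanishes. With no running reward, the initial increase occurs exactly when $\varrho\sigma^2/m^2$ is below an explicit constant, approximately $0.4726$. Again with no running reward, we expand the threshold as $\varrho\to0^+$ up to a vanishing error. Its maximum is asymptotic to $(1-\ln2)m/\varrho$, and Airy functions describe it near the peak.

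## 1. Introduction

De Finetti's dividend problem [8] asks how much surplus an insurer should retain. For a Brownian surplus with drift $m>0$ and volatility $\sigma$, and a discount rate $\varrho$, the answer is an explicit threshold $\beta_0$; see Asmussen and Taksar [1]. Even a patient insurer retains little, because $\beta_0\sim(\sigma^2/m)\ln(1/\varrho)$ as $\varrho\to0^+$.

Chakraborty, Cohen, and Young [5] let an adverse player distort the drift, at a cost of $1/\kappa$ per unit of discounted relative entropy. They proved that a threshold $\beta_\kappa$ remains optimal, that it is continuous in the ambiguity parameter $\kappa$, and that it vanishes exactly when $\kappa\ge2m/\sigma^2$. Their shooting method follows Cohen [7]. The abstract of their preprint also mentions monotonicity of the threshold. Its theorems give only continuity, as does the abstract of the journal version. Chen, Park, and Wong [6] later proved continuity of the threshold under Maenhout's penalty.

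Ambiguity has two opposing effects. It makes ruin look nearer, which favors a larger buffer, and it makes the business less valuable, which favors a smaller one. Related models show both. Bäuerle and Jaśkiewicz [3] computed three-period risk-sensitive examples with rising barriers and others with falling barriers. Boonen, Dela Vega, and Garces [4] observed numerically an initial rise in a model with two business lines. The liquidity model of Lee and Rivera [11] predicts lower payout thresholds under greater long-term uncertainty.

We ask how often the dominant effect can change in the model of [5], and how much surplus ambiguity can make the insurer retain. We know of no earlier theorem on either question. Our answers are the following.

- For every running reward allowed in [5], the map $\kappa\mapsto\beta_\kappa$ has a single peak $\kappa^*\in[0,2m/\sigma^2)$, which we characterize probabilistically (Theorem 3.1).
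- With no running reward, $\kappa^*<m/\sigma^2$, and $\kappa^*>0$ exactly when $\varrho\sigma^2/m^2<c_*\approx0.4726$ (Theorem 3.2). In particular, the threshold need not be monotone.
- For every allowed reward, a first-order equation determines $\beta_\kappa$ up to an explicit error that is uniform in $\kappa$ (Theorem 4.1).
- With no running reward and fixed $\kappa\in(0,2m/\sigma^2)$, the threshold has order $1/\varrho$ as $\varrho\to0^+$. We expand it up to $o(1)$ and find the location and height of the peak (Theorem 4.2).

To prove that there is one peak, we show that every critical point is a strict maximum. This plan is familiar from exact multiplicity theory for boundary-value problems; see Korman [9]. Here the required sign comes from applying one Wronskian identity twice. For small $\varrho$, we reduce the equation to a Riccati equation of Airy type, a classical device at a fold of a slow-fast system; see Krupa and Szmolyan [10]. We prove the estimates that we need directly.

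Section 2 recalls the model and rescales it. Section 3 determines the shape of $\kappa\mapsto\beta_\kappa$, and Section 4 determines its size.

## 2. The stochastic model

### 2.1. The game and its solution

Fix $m,\sigma,\varrho>0$. The following assumption, taken from [5], is in force throughout.

**Assumption 2.1.** The reward $f:\mathbb R_+\to\mathbb R_+$ is non-decreasing, satisfies $f(0)=0$, and is Lipschitz with constant $\varrho-\delta$ for some $\delta\in(0,\varrho]$. When $f\equiv0$, we take $\delta=\varrho$.

Let $W$ be a standard Brownian motion under $\mathbb P$. The insurer chooses an adapted, non-decreasing, right-continuous dividend process $D$ whose jumps do not exceed the current surplus. The surplus is $X_t=x+mt+\sigma W_t-D_t$, and $\tau$ is its first zero.

The adverse player chooses a measure $\mathbb Q$ through a progressively measurable Girsanov kernel $\xi$. The kernel satisfies Novikov's condition on bounded intervals and $\mathbb E^{\mathbb P}\int_0^\infty e^{-\varrho t}\xi_t^2dt<\infty$. Under $\mathbb Q$, the drift is $m+\sigma\xi_t$. For $\kappa>0$, the value function is
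$$
V(x;\kappa)=\sup_D\inf_{\mathbb Q}\ \mathbb E^{\mathbb Q}\left[\int_0^\tau e^{-\varrho t}\Big\{\Big(f(X_t)+\frac{\xi_t^2}{2\kappa}\Big)dt+dD_t\Big\}\right].
$$
For $\kappa=0$, take $\mathbb Q=\mathbb P$ and omit the penalty. Set $\bar\kappa:=2m/\sigma^2$.

**Theorem 2.1** ([5, Theorems 3.1 and 4.2]). *For each $\kappa\ge0$, the function $V(\cdot;\kappa)$ is concave and $\mathcal C^2$, with $V(0;\kappa)=0$. There is a unique $\beta_\kappa\ge0$ such that paying out all surplus above $\beta_\kappa$ is optimal, and $V'=1$ on $[\beta_\kappa,\infty)$. The map $\kappa\mapsto\beta_\kappa$ is continuous, and $\beta_\kappa>0$ if and only if $\kappa<\bar\kappa$. In that case,*
$$
\tfrac12\sigma^2V''+mV'-\tfrac12\kappa\sigma^2(V')^2-\varrho V+f=0\quad\text{on }[0,\beta_\kappa].
$$
*The adverse player's equilibrium measure $\mathbb Q^\kappa$ has kernel $\xi_t=-\kappa\sigma V'(X_t;\kappa)$.*

### 2.2. Rescaling and comparison

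Define
$$
k=\frac\kappa{\bar\kappa},\qquad \varepsilon=\frac{\varrho\sigma^2}{2m^2},\qquad \nu=\frac{\delta\sigma^2}{2m^2},\qquad b=b(k)=\bar\kappa\beta_\kappa,
$$
and let $v(x)=\bar\kappa V(x/\bar\kappa;\kappa)$, $p=v'$, and $g(x)=f(x/\bar\kappa)/m$. Then $0\le g'\le\varepsilon-\nu$. All relations involving derivatives of Lipschitz functions are meant almost everywhere.

For $k\in[0,1)$, Theorem 2.1 gives
$$
v''+v'-k(v')^2-\varepsilon v+g=0\quad\text{on }[0,b],\tag{2.1}
$$
with $v(0)=0$, $v'(b)=1$, $v''(b)=0$, and $p\ge1$. Consequently,
$$
(\varepsilon v-g)(b)=1-k,\qquad(\varepsilon v-g)'\ge\nu,\qquad v(b)\le1/\nu.\tag{2.2}
$$
The last bound follows from the first identity and $g(b)\le(\varepsilon-\nu)b\le(\varepsilon-\nu)v(b)$.

**Lemma 2.1.** *Let $c>0$.*

1. *Suppose $y''+ay'-\varepsilon y=0$ on $[0,c]$, with $a$ continuous and $y(0)=0$. Then $y$ and $y'$ have the sign of $y'(0)$ throughout $(0,c]$. This applies to the difference of two solutions of the differential equation (2.1) that vanish at zero.*
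2. *Suppose $u$ solves the differential equation (2.1) on $[0,c]$, with $\varepsilon u'>g'$ and $u''(c)\le0$. Then $u''<0$ on $[0,c)$. In particular, $p'<0$ on $[0,b)$.*

*Proof.* We have $(e^{\int a}y')'=\varepsilon e^{\int a}y$. If $y'(0)>0$, then $e^{\int a}y'$ increases as long as $y'>0$, so $y'$ never vanishes. Linearity and uniqueness cover the other signs. The difference of two solutions $u,\tilde u$ satisfies the linear equation with $a=1-k(u'+\tilde u')$.

For (2), the function $u''$ is Lipschitz, and
$$
\big(e^{x-2ku}u''\big)'=e^{x-2ku}(\varepsilon u'-g')>0.\qquad\square
$$

## 3. The threshold as a function of the ambiguity parameter

### 3.1. The single peak

For $\kappa<\bar\kappa$, start the surplus at $\beta_\kappa$, apply the optimal strategy, and define
$$
I(\kappa):=\mathbb E^{\mathbb Q^\kappa}\left[\int_0^\tau\varrho e^{-\varrho t}\,V'(X_t;\kappa)^2\,dt\right].
$$

**Theorem 3.1.** *Under Assumption 2.1, the following hold.*

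1. *There is a unique $\kappa^*\in[0,\bar\kappa)$ such that $\kappa\mapsto\beta_\kappa$ is strictly increasing on $[0,\kappa^*]$ and strictly decreasing on $[\kappa^*,\bar\kappa]$.*
2. *For $\kappa\in(0,\bar\kappa)$, the numbers $I(\kappa)-1$ and $\kappa^*-\kappa$ have the same sign. Moreover, $\kappa^*>0$ if and only if $I(0)>1$.*

In the proof, we freeze the threshold and vary the ambiguity. Fix $k\in[0,1)$ and $b=b(k)$. For real $j$ near $k$, consider
$$
u''+u'-j(u')^2-\varepsilon u+g=0\ \text{ on }[0,b],\qquad u(0)=0,\quad u'(b)=1.\tag{3.1}
$$
The linearization at $(u,j)=(v,k)$ is
$$
\mathcal L\phi:=\phi''+(1-2kp)\phi'-\varepsilon\phi.
$$
Let $y$ solve $\mathcal Ly=0$ with $y(0)=0$ and $y'(0)=1$. By Lemma 2.1, $y'>0$ on $[0,b]$.

The equation in (3.1) is continuous in $x$ and polynomial in $(u,u',j)$. Its initial-value solutions therefore depend smoothly on $(u'(0),j)$, as elements of $\mathcal C^2[0,b]$. At $(v,k)$, the derivative of $u'(b)$ with respect to $u'(0)$ is $y'(b)>0$. The implicit function theorem gives a smooth family $u(\cdot;j)$ of solutions of (3.1) with $u(\cdot;k)=v$.

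The failure of smooth pasting is measured by
$$
F(j):=u''(b;j)=j-1+\varepsilon u(b;j)-g(b),\qquad F(k)=0.\tag{3.2}
$$
Theorem 3.1 rests on two propositions, which we prove in Section 3.2.

**Proposition 3.1.** *For $j\in[0,1)$ sufficiently close to $k$, the numbers $b(j)-b(k)$ and $-F(j)$ have the same sign.*

**Proposition 3.2.** *We have $F'(k)=1-I(\kappa)$. If $F'(k)=0$, then $F''(k)>0$.*

*Proof of Theorem 3.1.* The propositions give the following alternatives, valid for all $j\in[0,1)\setminus\{k\}$ close to $k$.

- If $I(\kappa)>1$, then $b(j)-b(k)$ has the sign of $j-k$.
- If $I(\kappa)<1$, then $b(j)-b(k)$ has the sign of $k-j$.
- If $I(\kappa)=1$, then $b(j)<b(k)$.

Thus, the continuous function $b$ has no local minimum in $(0,1)$, even a non-strict one. It follows that
$$
b(k_2)>\min\{b(k_1),b(k_3)\}\quad\text{whenever }0\le k_1<k_2<k_3\le1.
$$
Hence $b$ has a unique maximizer $k^*$ and is strictly monotone on each side of it. Because $b(1)=0<b(0)$, we have $k^*<1$. This proves (1) with $\kappa^*=\bar\kappa k^*$. Comparing (1) with the three alternatives proves (2). $\square$

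**Remark 3.1.** The discounted entropy that the adverse player spends before ruin is $\kappa^2\sigma^2I(\kappa)/(2\varrho)$. Applying the boundary distortion $\xi\equiv-\kappa\sigma$ forever would require entropy $\kappa^2\sigma^2/(2\varrho)$. For $\kappa\in(0,\bar\kappa)$, slightly more ambiguity raises the threshold exactly when the first amount exceeds the second.

### 3.2. Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Write $u=u(\cdot;j)$ and $\tilde b=b(j)$, and let $\tilde v$ be the rescaled value function for $j$. By (2.2), we have $(\varepsilon u-g)'\ge\nu/2$ on $[0,b]$ when $j$ is close to $k$. Also, (3.2) and (2.2), applied to $\tilde v$, give
$$
F(j)=(\varepsilon u-g)(b)-(\varepsilon\tilde v-g)(\tilde b).
$$

*Case 1: $\tilde b\ge b$.* Here $\tilde v'(b)\ge1=u'(b)$. Lemma 2.1(1) gives $\tilde v(b)\ge u(b)$, with equality if $\tilde b=b$. Thus, $F(j)=0$ if $\tilde b=b$, and $F(j)\le-\nu(\tilde b-b)<0$ if $\tilde b>b$.

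*Case 2: $\tilde b<b$.* Suppose $F(j)\le0$. By Lemma 2.1(2), $u''<0$ on $[0,b)$, so $u'(\tilde b)>1=\tilde v'(\tilde b)$. Lemma 2.1(1) then gives $u(\tilde b)>\tilde v(\tilde b)$. Therefore
$$
F(j)>(\varepsilon u-g)(b)-(\varepsilon u-g)(\tilde b)>0,
$$
a contradiction. Hence $F(j)>0$. $\square$

*Proof of Proposition 3.2.* Let $u_1$ and $u_2$ be the first and second derivatives of $u(\cdot;j)$ with respect to $j$ at $j=k$. They satisfy $u_i(0)=u_i'(b)=0$ and
$$
\mathcal Lu_1=p^2,\qquad\mathcal Lu_2=2u_1'\,(2p+ku_1').\tag{3.3}
$$
By (3.2),
$$
F'(k)=u_1''(b)=1+\varepsilon u_1(b),\qquad F''(k)=\varepsilon u_2(b).
$$

*Step 1: The first derivative.* The function $h(x)=-\varepsilon u_1(\bar\kappa x)$ satisfies
$$
\tfrac12\sigma^2h''+(m-\kappa\sigma^2V')h'-\varrho h=-\varrho(V')^2,\qquad h(0)=h'(\beta_\kappa)=0.
$$
Apply Itô's formula to $e^{-\varrho t}h(X_t)$ under $\mathbb Q^\kappa$, up to ruin. The dividend term vanishes, and $h$ and $h'$ are bounded, so $h(\beta_\kappa)=I(\kappa)$. Thus, $F'(k)=1-I(\kappa)$.

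*Step 2: Two identities.* Set $\omega(x)=e^{x-2kv(x)}$. Let $\phi\in\mathcal C^2[0,b]$ be such that $\mathcal L\phi$ is Lipschitz. Then
$$
\big(\omega(y\phi'-y'\phi)\big)'=\omega y\,\mathcal L\phi.\tag{3.4}
$$
If $\phi(0)=\phi'(b)=0$, integration gives
$$
\phi(b)=-\frac1{\omega(b)y'(b)}\int_0^b\omega y\,\mathcal L\phi\,dx.\tag{3.5}
$$
Next, define
$$
K_\phi:=\omega\,(y')^2\Big(\frac{\phi'}{y'}\Big)'=\omega(y'\phi''-y''\phi')=\omega y'\mathcal L\phi-\varepsilon\omega(y\phi'-y'\phi).
$$
From $(\omega y')'=\varepsilon\omega y$ and (3.4), we obtain
$$
K_\phi'=\omega y'\,(\mathcal L\phi)'.\tag{3.6}
$$

*Step 3: $p+ku_1'>0$ on $[0,b]$.* Let $\psi=v+ku_1$. Because $\mathcal Lv=-kp^2-g$, we have
$$
\mathcal L\psi=-g,\qquad\psi(0)=0,\qquad\psi'(b)=1.\tag{3.7}
$$
Hence $K_\psi(0)=-g(0)=0$ and $K_\psi'=-\omega y'g'\le0$. It follows that $\psi'/y'$ is non-increasing. This ratio is positive at $b$, so $\psi'>0$ on $[0,b]$.

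*Step 4: The second derivative.* Suppose $F'(k)=0$. Then $u_1'(b)=u_1''(b)=0$, so $K_{u_1}(b)=0$. By (3.3), (3.6), and Lemma 2.1(2),
$$
K_{u_1}'=2\omega y'pp'<0\quad\text{on }[0,b).
$$
Thus, $K_{u_1}>0$ on $[0,b)$, and $u_1'/y'$ increases strictly to its value $0$ at $b$. Hence $u_1'<0$ on $[0,b)$.

Together with Step 3 and (3.3), this gives $\mathcal Lu_2<0$ on $[0,b)$. By (3.5), $u_2(b)>0$, so $F''(k)>0$. $\square$

### 3.3. The problem without a running reward

**Theorem 3.2.** *Suppose $f\equiv0$. Then $\kappa^*<m/\sigma^2$. Furthermore, the equation*
$$
\lambda(1+\lambda)\Big[2+\big(1+1/\lambda\big)^{1/(1+2\lambda)}\Big]=\frac43\tag{3.8}
$$
*has a unique positive root $\lambda_*\approx0.19736$, and*
$$
\kappa^*>0\quad\Longleftrightarrow\quad\frac{\varrho\sigma^2}{m^2}<c_*:=2\lambda_*(1+\lambda_*)\approx0.4726.
$$

*Proof. Step 1: The bound on $\kappa^*$.* Because $g\equiv0$, (3.7) gives $\psi=y/y'(b)$. Set $R=y(b)/y'(b)>0$. Using $ku_1=\psi-v$ and $\varepsilon v(b)=1-k$, we obtain
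$$
k\big(1-I(\kappa)\big)=2k-1+\varepsilon R.\tag{3.9}
$$
The right side is positive at $k=1/2$, so $k^*<1/2$ by Theorem 3.1.

We also record a formula for Section 4. Differentiating (2.1) gives $\mathcal Lp=0$. By (3.4), $\omega(y'p-yp')$ equals the constant $\omega(b)y'(b)$. Integrating $(y/p)'$ yields
$$
R=\int_0^b\frac{\omega(b)}{\omega(x)p(x)^2}\,dx.\tag{3.10}
$$

*Step 2: Computation of $I(0)$.* Let $k=0$. Write $\varepsilon=\lambda\mu$, with $\lambda>0$ and $\mu=1+\lambda$. Then $v$ is a multiple of $e^{\lambda x}-e^{-\mu x}$, and $v''(b)=0$ gives
$$
e^{b/2}=(\mu/\lambda)^{1/(1+2\lambda)}.
$$
Because $y$ is a multiple of $v$, (3.5) gives $I(0)=\varepsilon e^{-b}\int_0^be^xvp^2dx$. From $p'=\varepsilon v-p$, one checks that
$$
\big[e^x(p^2+vp-\varepsilon v^2)\big]'=0,\qquad
\big[e^x(3p^3+6vp^2+4v^2p-4\varepsilon v^3)\big]'=(2+9\varepsilon)e^xvp^2.
$$
Recall that $v(0)=0$, $v(b)=1/\varepsilon$, and $p(b)=1$. The first identity gives $p(0)=e^{b/2}$, and the second then gives
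$$
I(0)=\frac{6+3\varepsilon-3\varepsilon e^{b/2}}{2+9\varepsilon}.
$$
Thus, $I(0)>1$ exactly when $\varepsilon(2+e^{b/2})<4/3$. The left side of this inequality is the left side of (3.8).

*Step 3: Uniqueness of the root.* That left side equals $2\lambda\mu+e^{N(\lambda)}$, in which
$$
N(\lambda)=\frac{2(\lambda\ln\lambda+\mu\ln\mu)}{1+2\lambda}.
$$
For $\lambda\le1/8$, we have $\lambda\ln\lambda+\mu\ln\mu\le\lambda(\ln\lambda+\mu)<0$. Hence $2\lambda\mu+e^N<9/32+1<4/3$.

The derivative $N'$ has the sign of $2+4\lambda-\ln(1+1/\lambda)$, which is positive for $\lambda\ge1/8$. On that range, $2\lambda\mu+e^N$ increases strictly to infinity. It therefore crosses $4/3$ exactly once, and Theorem 3.1(2) completes the proof. $\square$

## 4. Size of the threshold and dependency on the discount rate

### 4.1. A uniform estimate

Throughout this section, $k\in(0,1)$. Set
$$
U(z)=\tfrac12\big(1+\sqrt{1-4z}\big),\qquad r_0=U\big(k(1-k)\big)=\max\{k,1-k\}.
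$$
Let $\bar G$ solve
$$
\bar G'=\varepsilon U(\bar G)-kg',\qquad\bar G(0)=0,
$$
up to the first point $\bar b$ at which $\bar G=k(1-k)$. This point is finite, because
$$
\varepsilon U(z)-kg'\ge\varepsilon r_0-k(\varepsilon-\nu)\ge\nu r_0\qquad\text{for }z\le k(1-k).\tag{4.1}
$$
Define $\bar\beta_\kappa=\bar b/\bar\kappa$.

**Theorem 4.1.** *Under Assumption 2.1, for every $\kappa\in(0,\bar\kappa)$,*
$$
0\le\beta_\kappa-\bar\beta_\kappa\le\frac{\varrho\sigma^2}{\delta m}\left[\ln\Big(1+\frac{2m^2}{\delta\sigma^2}\Big)+\frac32\right].
$$
*If $f(x)=\theta\varrho x$ with $\theta\in[0,1)$, one may take $\delta=(1-\theta)\varrho$, and $\bar\beta_\kappa=(m/\varrho)B_\theta(k)$, in which*
$$
B_\theta(k)=2(1-r_0)+(2\theta k-1)\ln\frac{1-\theta k}{r_0-\theta k}.
$$

For the proof, let $G=k(\varepsilon v-g)$. By (2.2), $G$ increases from $0$ to $k(1-k)$ on $[0,b]$, with $G'\ge k\nu$. We follow the solution downward from the threshold. For $t\in[0,b]$, define
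$$
q(t)=kp(b-t),\qquad Y(t)=G(b-t),\qquad r(t)=U(Y(t)),
$$
$$
\Delta=r-q,\qquad Z=q+r-1,\qquad\Lambda(t)=\int_0^t\Delta(s)\,ds.
$$
Then $q(0)=k$, $r(0)=r_0$, and $r(b)=1$. Write a dot for $d/dt$. On $(0,b]$, equation (2.1) gives
$$
\dot q=q(1-q)-Y=\Delta Z,\qquad\dot r=\frac{-\dot Y}{2r-1}\ge k\nu,\qquad\dot Z=\Delta Z+\dot r.\tag{4.2}
$$
By Lemma 2.1(2), $\dot q>0$ there. Because $\Delta+Z=2r-1\ge0$, both $\Delta$ and $Z$ are positive on $(0,b]$. In particular, $k\le q\le r\le1$, and $q$, $r$, and $Z$ are increasing.

**Lemma 4.1.** *With $L=\ln(1+1/\nu)$, we have $\Lambda(b)\le r_0(2L+3)$.*

*Proof.* Because $\Delta\le1-k\le r_0$, we have $\Lambda(\min\{1,b\})\le r_0$. We may therefore assume $b>1$. By (4.2), $Z(1)\ge k\nu$.

Integrating $\dot q\le q$ and using (2.2) gives $q(b)\le k+kv(b)\le ke^L$. Hence $Z(b)=q(b)\le ke^M$, in which $M=\min\{L,\ln(1/k)\}$. Since $\Delta\le\dot Z/Z$,
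$$
\Lambda(b)-\Lambda(1)\le\ln\frac{Z(b)}{Z(1)}\le M+L.
$$
If $k\le1/2$, then $M+L-2r_0L=M-(1-2k)L\le2kM\le2k\ln(1/k)<1$. If $k\ge1/2$, then $M+L-2r_0L\le M\le\ln2<1$. In both cases, $M+L\le2r_0L+2r_0$, which proves the lemma. $\square$

*Proof of Theorem 4.1.* We have
$$
G'(x)=\varepsilon U(G(x))-kg'(x)-\varepsilon\Delta(b-x).\tag{4.3}
$$
Because $U$ is decreasing and $\Delta\ge0$, we have $(G-\bar G)'\le0$ wherever $G>\bar G$. Thus, $G\le\bar G$ on their common domain, and $\bar b\le b$.

Integrate (4.3), using $U(G)\ge U(\bar G)$ on $[0,\bar b]$ and (4.1) on $[\bar b,b]$. This gives
$$
k(1-k)\ge k(1-k)+\nu r_0(b-\bar b)-\varepsilon\Lambda(b).
$$
By Lemma 4.1, $b-\bar b\le(\varepsilon/\nu)(2L+3)$. Dividing by $\bar\kappa$ gives the stated bound.

For the linear reward, $g'=\theta\varepsilon$. The substitution $z=r(1-r)$ gives
$$
\varepsilon\bar b=\int_0^{k(1-k)}\frac{dz}{U(z)-\theta k}=\int_{r_0}^1\frac{2r-1}{r-\theta k}\,dr=B_\theta(k).\qquad\square
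$$

**Remark 4.1.** With a running reward, $\kappa^*/\bar\kappa$ can be arbitrarily close to $1$. Indeed, for fixed $k>1/2$, we have $B_\theta(k)=(2k-1)\ln\frac1{1-\theta}+O(1)$ as $\theta\to1$. Given $1/2<k_1<k_2<1$, choose $\theta$ with $B_\theta(k_2)>B_\theta(k_1)$. For small $\varrho$, Theorem 4.1 gives $b(k_2)>b(k_1)$, so $k^*>k_1$.

### 4.2. The small-discount limit

From now on, $f\equiv0$. By Theorem 4.1, as $\varrho\to0^+$, the quantity $\varrho\beta_\kappa/m$ converges uniformly in $k$ to
$$
B(k):=B_0(k)=\begin{cases}2k+\ln(1-k),&k\le1/2,\\ 2(1-k)+\ln k,&k\ge1/2.\end{cases}
$$
This profile is symmetric about $1/2$. It has two continuous derivatives there, but not three, because
$$
B(\tfrac12+z)=1-\ln2-2z^2+\tfrac83|z|^3+O(z^4).\tag{4.4}
$$
The singular point is where the worst-case drift at the threshold, $m-\kappa\sigma^2$, changes sign. To resolve it, let $\operatorname{Ai}$ be the Airy function and set
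$$
\gamma=\Big(\frac\varepsilon2\Big)^{1/3}=\Big(\frac{\varrho\sigma^2}{4m^2}\Big)^{1/3},\qquad A(\alpha)=\alpha\operatorname{Ai}(\alpha^2)-\operatorname{Ai}'(\alpha^2).
$$

**Theorem 4.2.** *Suppose $f\equiv0$. Fix $m$ and $\sigma$, and let $\varrho\to0^+$.*

1. *For fixed $k\in(0,1)\setminus\{1/2\}$,*
$$
\bar\kappa\beta_\kappa=\frac{B(k)}\varepsilon+o(1)+\begin{cases}\dfrac1{1-k}\ln\dfrac{(1-2k)^3}{k\varepsilon}+\ln\dfrac{1-k}{1-2k},&k<1/2,\\[3mm] \ln\dfrac k{2k-1},&k>1/2.\end{cases}
$$
2. *For $k=\frac12+\gamma\alpha$, uniformly for $\alpha$ in compact subsets of $\mathbb R$,*
$$
\bar\kappa\beta_\kappa=\frac{B(k)}\varepsilon-\frac43|\alpha|^3-\ln\big(4\pi\gamma A(\alpha)^2\big)+o(1).
$$
3. *The peak satisfies*
$$
\kappa^*=\frac m{\sigma^2}\left(1-\frac{2\operatorname{Ai}(0)}{|\operatorname{Ai}'(0)|}\,\gamma^2+o(\gamma^2)\right),
$$
$$
\beta_{\kappa^*}=(1-\ln2)\frac m\varrho-\frac{\sigma^2}{2m}\ln\big(4\pi\gamma\operatorname{Ai}'(0)^2\big)+o(1).
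$$

Because $\dot Y=-\varepsilon q$, we have $B(k)=\int_0^{k(1-k)}dz/U(z)=\varepsilon\int_0^b(q/r)\,dt$. Therefore
$$
b-\frac{B(k)}\varepsilon=\int_0^b\frac\Delta r\,dt,\qquad\dot r=\frac{\varepsilon q}{2r-1}.\tag{4.5}
$$
The next lemma controls the final part of this integral.

**Lemma 4.2.** *Let $H(z)=\ln\frac z{2z-1}$ for $z\in(1/2,1]$. If $T\in(0,b)$ and $q(T)>1/2$, then*
$$
H(r(T))-\frac{2\varepsilon}{Z(T)^3}\le\int_T^b\frac\Delta r\,dt\le H(q(T)).
$$

*Proof.* The function $w(z)=-H'(z)=1/(z(2z-1))$ is positive and decreasing, and $H(1)=0$. Since $\Delta/r=\dot q/(rZ)$, $q\le r$, and $2q-1\le Z\le2r-1$, we have
$$
w(r)\,\dot q\le\Delta/r\le w(q)\,\dot q\quad\text{on }[T,b].
$$
Integrating the second inequality gives the upper bound.

For the lower bound, write $\dot q=\dot r-\dot\Delta$. By the second mean value theorem, there is $T'\in[T,b]$ such that
$$
\int_T^bw(r)\,\dot q\,dt=H(r(T))-w(r(T))\big(\Delta(T')-\Delta(T)\big).
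$$
On $[T,b]$, we have $\dot\Delta=\dot r-\Delta Z\le\varepsilon/Z(T)-Z(T)\Delta$. Hence $\Delta(T')\le\max\{\Delta(T),\varepsilon/Z(T)^2\}$. The lower bound follows because $w(r(T))\le2/Z(T)$. $\square$

*Proof of Theorem 4.2.* We proceed in four steps.

*Step 1: Fixed $k\ne1/2$.* Set $a=|1-2k|=2r_0-1$ and $T=\varepsilon^{-1/2}$. For small $\varepsilon$, we have $T<B(k)/\varepsilon\le b$. Lemma 4.1 gives $\Lambda(b)=O(\ln(1/\varepsilon))$, and (4.5) gives $\dot\Delta\le\dot r\le\varepsilon/a$. Thus,
$$
r(T)=r_0+O(\varepsilon^{1/2}),\qquad\Delta(T)\le\frac{\Lambda(T)}T+\frac{\varepsilon T}a\to0.
$$
Consequently, $q(T)\to r_0$ and $Z(T)\to a$. By (4.5) and Lemma 4.2,
$$
b-\frac{B(k)}\varepsilon=\frac{\Lambda(T)}{r_0}+\ln\frac{r_0}a+o(1).\tag{4.6}
$$

If $k>1/2$, then $Z(0)=a$, so $0\le\Lambda(T)\le\ln(Z(T)/a)\to0$.

If $k<1/2$, then $Z(0)=0$. Solving the last equation in (4.2) gives
$$
Z(t)=\varepsilon e^{\Lambda(t)}\int_0^te^{-\Lambda(s)}\frac{q(s)}{2r(s)-1}\,ds.\tag{4.7}
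$$
In particular, $Z(t)\le\varepsilon te^t/a$. On bounded intervals, therefore, $q\to k$ and $\Delta\to a$ uniformly, and the integrand in (4.7) converges to $(k/a)e^{-as}$.

For small $\varepsilon$, let $t_1<T$ be the first time at which $Z=a/2$. On $[0,t_1]$, we have $\Delta\ge a/2$, so the integrand is at most $e^{-as/2}/a$. Evaluating (4.7) at $t_1$ gives $e^{-\Lambda(t_1)}\le4\varepsilon/a^3$. Hence $t_1\ge\Lambda(t_1)\to\infty$, and the integral over $[t_1,T]$ is at most $4\varepsilon T/a^4\to0$.

By dominated convergence, the integral over $[0,T]$ tends to $k/a^2$. Thus,
$$
\Lambda(T)=\ln\frac{a^3}{k\varepsilon}+o(1).
$$
Substituting in (4.6) proves (1).

*Step 2: The Airy limit.* Let $k=\frac12+\gamma\alpha_\varepsilon$ with $\alpha_\varepsilon\to\alpha\in\mathbb R$. Allowing arbitrary such sequences will give uniformity on compact sets. Define
$$
\eta(s)=\frac{q(s/\gamma)-\frac12}\gamma,\qquad\zeta(s)=\frac{\frac14-Y(s/\gamma)}{\gamma^2},\qquad0\le s\le\gamma b.
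$$
Here $\gamma b\ge\gamma B(k)/\varepsilon\to\infty$, and $r(s/\gamma)=\frac12+\gamma\sqrt{\zeta(s)}$. The equations for $q$ and $Y$ become
$$
\eta'=\zeta-\eta^2,\qquad\zeta'=1+2\gamma\eta,\qquad\eta(0)=\alpha_\varepsilon,\quad\zeta(0)=\alpha_\varepsilon^2.\tag{4.8}
$$

We use these standard facts about the Airy functions [12, Chapter 9]. On $[0,\infty)$, we have $\operatorname{Ai}>0>\operatorname{Ai}'$, and both functions decay faster than exponentially. Also, $\operatorname{Ai}\operatorname{Bi}'-\operatorname{Ai}'\operatorname{Bi}=1/\pi$. Finally, as $z\to\infty$,
$$
\operatorname{Bi}(z)\sim\pi^{-1/2}z^{-1/4}e^{\frac23z^{3/2}},\qquad\operatorname{Bi}'(z)\sim\sqrt z\,\operatorname{Bi}(z).
$$
Differentiation shows that $\operatorname{Ai}'(z)^2-z\operatorname{Ai}(z)^2=\int_z^\infty\operatorname{Ai}^2>0$. Hence $A(\alpha)>0$ for every real $\alpha$.

Let $\chi$ solve $\chi''=(\alpha^2+s)\chi$ with $\chi(0)=1$ and $\chi'(0)=\alpha$. Its Wronskian with the decaying solution is
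$$
\operatorname{Ai}(\alpha^2+s)\chi'(s)-\operatorname{Ai}'(\alpha^2+s)\chi(s)=A(\alpha).\tag{4.9}
$$
Thus, $\chi(s)/\operatorname{Ai}(\alpha^2+s)$ is increasing, and $\chi>0$ on $[0,\infty)$. Moreover, the coefficient of $\operatorname{Bi}(\alpha^2+s)$ in $\chi$ is $\pi A(\alpha)$. Writing $z=\alpha^2+S$, we obtain, as $S\to\infty$,
$$
\chi(S)\sim\sqrt\pi\,A(\alpha)z^{-1/4}e^{\frac23z^{3/2}},\qquad\frac{\chi'(S)}{\chi(S)}\sim\sqrt z.\tag{4.10}
$$
The pair $(\chi'/\chi,\ \alpha^2+s)$ solves the limit of (4.8) for all $s\ge0$. By continuous dependence, $(\eta,\zeta)$ converges to this pair uniformly on bounded intervals.

*Step 3: The expansion near $k=1/2$.* Split the integral in (4.5) at $T=S/\gamma$, with $S$ large and fixed. Write $o_*(1)$ for a term that vanishes when first $\varepsilon\to0$ and then $S\to\infty$. By Step 2,
$$
\int_0^T\frac\Delta r\,dt=\int_0^S\frac{\sqrt\zeta-\eta}{\frac12+\gamma\sqrt\zeta}\,ds\ \longrightarrow\ \frac43\big(z^{3/2}-|\alpha|^3\big)-2\ln\chi(S).
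$$
By (4.10), this part of the integral equals
$$
-\tfrac43|\alpha|^3-\ln\big(\pi A(\alpha)^2\big)+\ln\sqrt z+o_*(1).
$$
Step 2 also shows that $q(T)>1/2$, and that $H(q(T))$ and $H(r(T))$ both equal $-\ln(4\gamma\sqrt z)+o_*(1)$. In addition,
$$
\frac{2\varepsilon}{Z(T)^3}=\frac4{\big(\eta(S)+\sqrt{\zeta(S)}\big)^3}=o_*(1).
$$
By Lemma 4.2, the integral over $[T,b]$ is $-\ln(4\gamma\sqrt z)+o_*(1)$. The terms in $z$ cancel when we add the two parts, which proves (2).

*Step 4: The peak.* In the variables of Step 2, formula (3.10) reads
$$
\gamma R=\int_0^{\gamma b}\Big(\frac k{q(s/\gamma)}\Big)^2\exp\Big(-2\int_0^s\eta\Big)ds.
$$
We have $k/q\le1$. The function $\eta$ is increasing, and there is a fixed $S_0$ such that $\eta(S_0)\ge1$ for small $\varepsilon$. The integrand is therefore bounded by a constant times $e^{-2s}$. Dominated convergence gives
$$
\gamma R\to\int_0^\infty\frac{ds}{\chi(s)^2}=\frac{\operatorname{Ai}(\alpha^2)}{A(\alpha)}.\tag{4.11}
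$$
The equality holds because, by (4.9), the derivative of $\operatorname{Ai}(\alpha^2+s)/\chi(s)$ is $-A(\alpha)/\chi(s)^2$.

By Theorem 3.1 and (3.9), $k-k^*$ has the sign of
$$
2k-1+\varepsilon R=2\gamma\big(\alpha_\varepsilon+\gamma\cdot\gamma R\big).
$$
This is positive for $\alpha_\varepsilon=0$. By (4.11), it is negative for $\alpha_\varepsilon=-1$ and small $\varepsilon$. Hence $\alpha^*:=(k^*-\frac12)/\gamma$ lies in $(-1,0)$ and satisfies $\alpha^*=-\gamma\cdot\gamma R$, with $R$ evaluated at $k^*$.

The convergence in (4.11) is uniform for $\alpha\in[-1,0]$. We conclude first that $\alpha^*\to0$, and then that $\alpha^*/\gamma\to-\operatorname{Ai}(0)/|\operatorname{Ai}'(0)|$. This is the formula for $\kappa^*$.

Finally, (4.4) gives $B(k^*)/\varepsilon=(1-\ln2)/\varepsilon+O(\gamma)$. Part (2), applied at $\alpha^*$, gives the formula for $\beta_{\kappa^*}$. $\square$

**Remark 4.2.** The function $2e^{-2\alpha^3/3}A(\alpha)$ is the map-Airy density of Banderier, Flajolet, Schaeffer, and Soria [2], a stable density of index $3/2$. Apart from explicit cubic terms and constants, the correction in Theorem 4.2(2) is minus twice its logarithm.

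**Remark 4.3.** Under $\mathbb P$, a threshold $\beta\ge x$ gives the expected time of ruin
$$
\mathbb E^{\mathbb P}[\tau]=\frac{\sigma^2}{2m^2}\Big[e^{\bar\kappa\beta}\big(1-e^{-\bar\kappa x}\big)-\bar\kappa x\Big].
$$
Indeed, the right side solves $\frac12\sigma^2h''+mh'=-1$ with $h(0)=h'(\beta)=0$. Take $f\equiv0$, fix $x>0$, and let $\varrho\to0^+$. Without ambiguity, the expected lifetime has order $\varrho^{-2}$. For any fixed $\kappa\in(0,\bar\kappa)$, Theorem 4.1 shows that it is $\exp\{(B(k)+o(1))/\varepsilon\}$. Thus, ambiguity below the liquidation level changes the lifetime under the reference model from polynomial to exponential in $1/\varrho$.
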